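# Minimum Distance Regression Model Checking for Bounded Models: Sharp Complexity Thresholds for the Normal Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the minimum distance lack-of-fit test of Koul and Ni (2004) when the fitted model is an arbitrary uniformly bounded class of functions, which may change with $n$. No identifiability or smoothness is assumed. The class enters only through an entropy-type number $V_n$, and the minimized distance is centered at its minimized diagonal. Suppose the $d$-dimensional design and the error variances are regular, the errors have four moments, and the bandwidth satisfies $h^d\asymp n^{-b}$, $0<b<2/3$. Then $V_n=o(h^{-d/2})$ suffices for a standard normal limit under the null hypothesis and a shifted normal limit under local alternatives. This order cannot be relaxed for this statistic, nor for any test that is to retain its local power. For every $0<b<1$ and every moment order $p>2$, the paper finds the exact growth exponent of $V_n$ below which the normal limit is guaranteed. A version for designs without a density is also given.

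*MSC 2020:* Primary 62G10; Secondary 62G08, 62G20. *Keywords and Phrases:* Lack-of-fit test, $L_2$ distance, metric entropy, heavy tails.

## 1 Introduction

This paper asks how large and how irregular a regression model may be before the minimum distance test loses its normal limit. Let $Y_i=\mu(X_i)+\varepsilon_i$, $1\le i\le n$, with $X_i\in\mathbb R^d$ and conditionally centered, possibly heteroscedastic errors. Given a class $\mathcal M$ of functions on $\mathbb R^d$, the problem is to test
$$H_0:\ \mu\in\mathcal M\qquad vs.\qquad H_1:\ \mu\notin\mathcal M .$$

Let $K\ge0$ be a kernel on $[-1,1]^d$, let $K_h=h^{-d}K(\cdot/h)$, and let $\nu_n$ be a measure determined by the design. With $e_i(m):=Y_i-m(X_i)$, define
$$T_n(m):=\int\Big[n^{-1}\sum_{i=1}^nK_h(x-X_i)e_i(m)\Big]^2d\nu_n(x)=\sum_{i,j}w_{ij}e_i(m)e_j(m),$$
$$w_{ij}:=n^{-2}\int K_h(x-X_i)K_h(x-X_j)\,d\nu_n(x).$$

Koul and Ni (2004), henceforth KN, take $d\nu_n=\hat f^{-2}dG$ on a compact set $\mathcal I$, where $\hat f$ estimates the design density. Their main result, Theorem 5.1, says that $\inf_mT_n(m)$, centered and studentized, is asymptotically standard normal under $H_0$. It requires an identifiable, differentiable family $\{m_\theta\}$ of fixed dimension, an interior true parameter, four error moments, and $h^d\sim n^{-b}$ with $b<\min\{1/2,4/(d+4)\}$.

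Related smoothing tests were proposed by Härdle and Mammen (1993) and Zheng (1996). Fan and Li (1996) treated particular semiparametric hypotheses. Koul and Song (2009) extended the KN test to Berkson measurement errors and found its local power, and Kankanala and Zinde-Walsh (2024) admitted singular designs in Zheng's test. The recent kernel tests of Li, Lu and Song (2026) and Sang, Lin and Zhu (2026) assume an identified, twice differentiable model. Antoine and Lavergne (2026) minimize a criterion without assuming identification, at the price of a conservative test. Tan, Guo and Zhu (2022) allow a diverging number of parameters, and Escanciano (2026) allows infinite dimensional nuisance parameters, both with statistics of a different type.

The closest earlier result known to us is Theorem 1 of Guerre and Lavergne (2005). It gives normal critical values for a quadratic form in least squares residuals when $\theta$ may be unidentified. There the dimension of $\theta$ is fixed, and $m_\theta(x)$ is continuous and uniformly Lipschitz in $\theta$. The errors must have bounded conditional moments of an order exceeding both 4 and the dimension of $\theta$.

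In the present paper $\mathcal M$ is any uniformly bounded class. For such a class a minimizer of $T_n$ need only be close to $\mu$ after smoothing, so we obtain the centering from a second minimization. Let $\tilde m$ minimize the diagonal part $C_n(m):=\sum_iw_{ii}e_i^2(m)$ over $\mathcal M$, and put
$$D_n:=\frac{\inf_{m\in\mathcal M}T_n(m)-C_n(\tilde m)}{\big\{2\sum_{i\ne j}w_{ij}^2\,e_i^2(\tilde m)\,e_j^2(\tilde m)\big\}^{1/2}}. \tag{1.1}$$
Approximate minimizers are allowed. Under the conditions of KN their minimum distance fit is one, so their statistic is covered; see Remark 5.1.

The size of $\mathcal M$ is measured by a number $V_n$, defined in Section 2. It is of order $q\log n$ for a class of VC dimension $q$. Theorem 5.1 gives the null and local behavior of $D_n$ under a single growth condition on $V_n$. Its consequences are simplest in the regular setting (r1)–(r3) of Section 2. There the design density and the error variance are bounded, both are bounded away from zero on some cube, $E|\varepsilon|^p<\infty$ for a $p>2$, and $h^d\asymp n^{-b}$ with $0<b<1$.

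First, if $b<(p-2)/(p-1)$, it suffices that
$$V_n=o(h^{-d/2}). \tag{1.2}$$
For $p=4$ this covers all $b<2/3$, and hence every bandwidth allowed by KN. Thus boundedness and (1.2) replace all five of their model assumptions. Theorem 6.1 shows that $o$ cannot be changed to $O$ in (1.2). At that order $D_n$ can lose its limit, and there are models for which no test has the local power that $D_n$ has under (1.2). A condition of the same form, with sparsity times log-dimension in place of $V_n$, appears among the sufficient conditions of Tan, Liu, Peng and Zhu (2024) for a projected kernel test of a sparse regression.

Second, for arbitrary $b$ and $p$ the critical exponent is
$$v^*(b,p):=\max\Big\{\frac{pb-2}{2p-2},\ \min\Big(\frac b2,\ 1-\frac{pb}{2p-4}\Big)\Big\}. \tag{1.3}$$
For $v\ge0$, the normal limit holds whenever $V_n=O(n^v)$ with $v<v^*$, and it can fail with $V_n=O(n^v\log n)$ when $v>v^*$. The exponent need not be monotone in the bandwidth. For $p=4$ it equals $b/2$, $1-b$ and $(2b-1)/3$ on $(0,\frac23]$, $[\frac23,\frac45]$ and $[\frac45,1)$, respectively. For a fixed VC class, any $p>3$ suffices at every $0<b<1$, whereas every $2<p<3$ leaves a range of bandwidths at which $D_n$ can tend to $-\infty$ under $H_0$.

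Section 2 lists the assumptions, and Section 3 describes the weights $w_{ij}$. Section 4 bounds the effect of minimizing over $\mathcal M$. The limit theorem is proved in Section 5, which also treats an empirical integrating measure, a choice raised in Remark 5.2 of KN. Section 6 proves the negative results.

## 2 Assumptions

Unless stated otherwise, $\mu$, $\mathcal M$ and all distributions may depend on $n$, while constants $c,C$ do not. A function is identified with the vector of its values at $X_1,\dots,X_n$. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_H^2:=x'Hx$. Expectation given the design is written $E_X$. The $w_{ij}$ are assumed finite and all suprema measurable. If the denominator in (1.1) vanishes, $D_n$ is $\pm\infty$ or $0$ according to the sign of the numerator.

Let $\lambda_n:=\max_i\sum_jw_{ij}$ and $A=(a_{ij}):=(w_{ij}/\lambda_n)$, with $A=0$ if $\lambda_n=0$. Let $A_0$ be the diagonal part of $A$, let $B:=A-A_0$, and define
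$$r_i:=\sum_{j\ne i}a_{ij}^2,\qquad s_n^2:=\sum_ir_i,\qquad N_n:=\sum_ia_{ii},\qquad a_*:=\max_ia_{ii},$$
$$\sigma_i^2:=E_X\varepsilon_i^2,\qquad \tau_i:=E_X|\varepsilon_i|^p,\qquad \Gamma_n:=2\sum_{i\ne j}a_{ij}^2\sigma_i^2\sigma_j^2 .$$

The errors are to satisfy the following conditions, for a fixed $p>2$.

**(e1)** Given the design, the $\varepsilon_i$ are independent and centered, and $\sigma_i^2\le\sigma^2$ for a constant $\sigma$.

**(e2)** $\sum\tau_i=O_P(n)$, $\ \sum a_{ii}\tau_i=O_P(N_n)$ and $\sum r_i\tau_i=O_P(s_n^2)$.

**(e3)** $s_n^2=O_P(\Gamma_n)$.

Conditions (e2) and (e3) hold for every design if $\tau_i\le C$ and $\sigma_i^2\ge c$. The conditions on the model and the fit are as follows.

**(m1)** $|\mu|\le L$ and $|m|\le L$ for all $m\in\mathcal M$, where $L$ is a constant.

**(m2)** There are numbers $1\le V_n\le n$ such that, for almost every design, some finite $\mathcal F\subset\mathcal M$ and some map $\pi:\mathcal M\to\mathcal F$ satisfy
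$$\log|\mathcal F|\le V_n,\qquad \sup_m\|m-\pi m\|^2\le V_n,\qquad E_X\sup_m|g'(m-\pi m)|\le V_n .$$
Here $g$ is an independent standard normal vector in $\mathbb R^n$.

**(m3)** $\tilde m\in\mathcal M$ and $C_n(\tilde m)\le\inf_mC_n(m)+o_P(\lambda_ns_n)$.

The regular setting, which Theorem 5.1 does not need, consists of three conditions.

**(r1)** The $X_i$ are i.i.d. with a fixed bounded density $f$. The kernel $K$ is a square integrable density, and $h^d\asymp n^{-b}$ with $0<b<1$.

**(r2)** There are a compact set $\mathcal I$ and a cube $\mathcal I_0\subset\mathcal I$ with $f\ge c$ on $\mathcal I_0$. With probability tending to one, $\nu_n$ has a Lebesgue density lying between $c1_{\mathcal I_0}$ and $C1_{\mathcal I}$.

**(r3)** The $(X_i,\varepsilon_i)$ are i.i.d. with a fixed law, $E(\varepsilon|X)=0$ and $E|\varepsilon|^p<\infty$. The function $E(\varepsilon^2|X=x)$ is bounded, and is bounded away from zero on $\mathcal I_0$.

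Under (r2), observations outside a neighborhood of $\mathcal I$ do not affect $D_n$. The conditions on $\varepsilon$, $\mu$ and $\mathcal M$ are then needed only on such a neighborhood.

**Remark 2.1** *Size of $V_n$.* Let $\mathcal E(t)$ be the logarithm of the covering number of $\mathcal M$ at radius $t$ in the norm $n^{-1/2}\|\cdot\|$, with centers in $\mathcal M$.

A net of radius $1/n$ gives $\|m-\pi m\|\le n^{-1/2}$, so the last two quantities in (m2) are at most 1. Hence $V_n$ need only bound $\mathcal E(1/n)$. This gives $V_n=O(\log n)$ if $m_\theta$ is uniformly Hölder in a bounded parameter of fixed dimension. It gives $V_n=O(q\log n)$ for a bounded VC-subgraph class of dimension $q$, for which $\mathcal E(t)\le Cq\log(1/t)$, $t\le1/2$; see van der Vaart and Wellner (1996), Theorem 2.6.7. Bounded threshold and change point models are of this kind.

Suppose instead that $\mathcal E(t)\le Ct^{-\alpha}$ with $0<\alpha<2$. Take a net of radius $t_n=n^{-1/(2+\alpha)}$. The three quantities in (m2) are at most $Ct_n^{-\alpha}$, $nt_n^2$ and, by Dudley's entropy bound, $Cn^{1/2}\int_0^{t_n}t^{-\alpha/2}dt$. Thus $V_n=O(n^{\alpha/(2+\alpha)})$. For example, $V_n=O(n^{1/5})$ for additive models whose components lie in a fixed $C^2$ ball on a bounded interval.

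## 3 The weight matrix

Let $\mathcal H$ be the set of symmetric nonnegative definite matrices with nonnegative entries and row sums at most 1. It contains $A$ and $A_0$. For $H\in\mathcal H$, all eigenvalues lie in $[0,1]$, all entries are at most $H_*:=\max_iH_{ii}$, and
$$\|Hx\|\le\|x\|_H\le\|x\|,\qquad \|Hx\|_\infty\le\|x\|_\infty. \tag{3.1}$$
In particular $r_i\le(A^2)_{ii}\le a_{ii}\le1$, so that $s_n^2\le N_n$. The operator norm of $B$ is also at most 1, because its absolute row sums are.

For $\kappa\in(0,1]$, call the half-open cubes of the grid of side $\kappa h$ *cells*. Under (r2), a cell is *inner* if it lies in the cube concentric with $\mathcal I_0$ and of half its side. The number of inner cells is of order $h^{-d}$. Distances in $\mathbb R^d$ are measured in the maximum norm, and $k:=nh^d$.

**Lemma 3.1** *Under (r1) and (r2) there is a $\kappa$ such that the following hold with probability tending to one.*

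*(a) $a_{ij}\le C/k$ for all $i,j$, and $a_{ij}=0$ if $X_i$ and $X_j$ are more than $2h$ apart.*

*(b) Each inner cell contains between $ck$ and $Ck$ design points, and $a_{ij}\ge c/k$ if $X_i$ and $X_j$ lie in the same inner cell.*

*(c) $ch^{-d}\le s_n^2\le N_n\le Ch^{-d}$.*

*If (r3) also holds, then so do (e1)–(e3).*

**Proof.** The function $\bar K(u):=\int K(x)K(x+u)dx$ is bounded, continuous, positive at 0 and zero outside $[-2,2]^d$. Choose $\kappa$ so that $\bar K\ge c$ on $[-\kappa,\kappa]^d$. By (r2),
$$w_{ij}\le Cn^{-2}h^{-d}\bar K\big((X_i-X_j)/h\big).$$
For small $h$ the reverse inequality holds, with $c$ in place of $C$, whenever $X_i$ lies in an inner cell.

Since $k\asymp n^{1-b}$, Chernoff's bound and a union bound apply to the cell counts. With probability tending to one, each of the $O(h^{-d})$ cells within $3h$ of $\mathcal I$ holds at most $Ck$ points, and each inner cell holds at least $ck$. Hence $\lambda_n\asymp1/n$, which gives (a) and (b).

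Each inner cell contributes at least $c$ to $s_n^2$, and $N_n\le Cn/k$. This gives (c). Under (r3) each inner cell also contributes at least $c$ to $\Gamma_n$, which gives (e3). Condition (e2) follows from $r_i\le a_{ii}\le C/k$ and $\sum\tau_i=O_P(n)$, and (e1) is immediate. □

The next lemma makes no assumption on the design. Let $J_n$ be the number of cells containing at least two design points, and let $\mathcal P$ index the points in those cells. With $\hat f_h(x):=n^{-1}\sum_iK_h(x-X_i)$, suppose that
$$K\text{ is bounded},\qquad K\ge c\ \text{ on }[-\kappa,\kappa]^d,\qquad \nu_n=n^{-1}\sum_{l\in\mathcal P}\hat f_h(X_l)^{-2}\delta_{X_l}. \tag{3.2}$$

**Lemma 3.2** *Under (3.2), for every design with $J_n\ge1$,*
$$N_n\le CJ_n,\qquad s_n^2\ge cJ_n(\log n)^{-d}.$$

**Proof.** Put $S_{li}:=K_h(X_l-X_i)/\{n\hat f_h(X_l)\}$. Then $\sum_iS_{li}=1$ and $nw_{ij}=\sum_{l\in\mathcal P}S_{li}S_{lj}$. Let $n(E)$ be the number of points in the cell $E$. Call two cells neighbors if they are at most $h$ apart, so that each cell has at most $C$ neighbors.

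If $X_l\in E$, then $S_{li}\le C/n(E)$, and $S_{li}=0$ unless $X_i$ lies in a neighbor of $E$. Summing cell by cell, as in the covering argument of Stone (1977), we obtain
$$n\sum_jw_{ij}=\sum_{l\in\mathcal P}S_{li}\le C,\qquad n\sum_iw_{ii}\le\sum_{l\in\mathcal P}\max_iS_{li}\le CJ_n .$$

Call $E$ good if $n(E)\ge2$ and no neighbor has more than $2n(E)$ points. Start from any cell with two or more points, and move to a neighbor with more than twice as many for as long as this is possible. The walk ends at a good cell within $\log_2n$ steps. Hence there are at least $cJ_n(\log n)^{-d}$ good cells.

If $X_l,X_i,X_j$ lie in a good cell $E$, then $S_{li}\ge c/n(E)$, and so $nw_{ij}\ge c/n(E)$. Therefore $\lambda_n\asymp1/n$, and each good cell contributes at least $c$ to $s_n^2$. Both claims follow. □

## 4 The effect of the minimization

For $H\in\mathcal H$ and $0<\eta\le1$, define
$$\rho(H):=\inf_{m\in\mathcal M}\|\mu-m\|_H^2,\qquad W(H,\eta):=\sup_{m\in\mathcal M}\Big(2|\varepsilon'H(\mu-m)|-\eta\|\mu-m\|_H^2\Big)^+ .$$
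Expanding the square shows that, for every $m\in\mathcal M$,
$$\Big|\,\|Y-m\|_H^2-\|\varepsilon\|_H^2-\|\mu-m\|_H^2\Big|\le\eta\|\mu-m\|_H^2+W(H,\eta). \tag{4.1}$$
Taking infima in the two resulting inequalities gives
$$\Big|\inf_m\|Y-m\|_H^2-\|\varepsilon\|_H^2-\rho(H)\Big|\le\eta\rho(H)+W(H,\eta). \tag{4.2}$$

A bound on $W$ thus takes the place of the expansion of an estimator. The variable $W$ is an offset process in the sense of Liang, Rakhlin and Sridharan (2015). For the interplay of moments and entropy in unsmoothed multiplier processes, see Mendelson (2016) and Han and Wellner (2019). The additional point here is that $H$ averages the errors locally. This produces the second entry of each minimum in the next lemma.

**Lemma 4.1** *Suppose (e1), (m1) and (m2) hold. Let $H\in\mathcal H$ and $M\ge1$ depend only on the design. Then, with $C=C(\sigma,L)$,*
$$E_XW(H,\eta)\le\frac C\eta\Big[V_n\min\{M,\ 1+H_*M^2\log n\}+\min\Big\{M^{1-p}\sum_i\tau_i,\ M^{2-p}\sum_iH_{ii}\tau_i\Big\}\Big].$$

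**Proof.** Fix the design, and assume $H\ne0$. Write $\varepsilon=\xi+\zeta$, where
$$\xi_i:=\varepsilon_iI(|\varepsilon_i|\le M)-E_X\varepsilon_iI(|\varepsilon_i|\le M). \tag{4.3}$$
Then $|\xi_i|\le2M$, and both $\xi_i$ and $\zeta_i$ are centered with variance at most $\sigma^2$. Also $E_X|\zeta_i|\le2M^{1-p}\tau_i$ and $E_X\zeta_i^2\le M^{2-p}\tau_i$.

For $m\in\mathcal M$ write $\delta:=\mu-m=y+z$, with $y:=\mu-\pi m$ and $z:=\pi m-m$. Since $\|y\|_H^2\le2\|\delta\|_H^2+2V_n$,
$$W(H,\eta)\le W_1+\Psi(\xi)+2\sup_z|\xi'Hz|+V_n,$$
where
$$W_1:=\sup_\delta\Big(2|\zeta'H\delta|-\frac\eta2\|\delta\|_H^2\Big)^+,\qquad \Psi(x):=\max_y\Big(2|x'Hy|-\frac\eta4\|y\|_H^2\Big)^+ .$$

By (3.1), $W_1\le4L\sum|\zeta_i|$. By the Cauchy–Schwarz inequality, also $W_1\le2\|\zeta\|_H^2/\eta$. Taking expectations gives the second minimum in the lemma.

For the other terms, introduce $\Lambda:=\max_i\sum_jH_{ij}\xi_j^2$ and $\Xi:=\operatorname{diag}(\xi_i)$. The matrices $H^{1/2}\Xi^2H^{1/2}$ and $H\Xi^2$ have the same eigenvalues. The latter has nonnegative entries and row sums at most $\Lambda$. Hence
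$$\sum_i\xi_i^2(Hx)_i^2\le\Lambda\|x\|_H^2,\qquad x\in\mathbb R^n. \tag{4.4}$$
Each $H_{ij}\xi_j^2$ lies in $[0,\beta]$, where $\beta:=4H_*M^2$. Since $e^u\le1+2u$ on $[0,1]$, we have $E_Xe^{\Lambda/\beta}\le ne^{2\sigma^2/\beta}$. Jensen's inequality then gives the second of the bounds
$$\Lambda\le4M^2,\qquad E_X\Lambda\le2\sigma^2+4H_*M^2\log n. \tag{4.5}$$

We bound $E_X\Psi(\xi)$ in two ways. Both use the following consequence of Jensen's inequality. If $2|\mathcal F|$ variables $U_j$ satisfy $Ee^{tU_j}\le1$ for some $t>0$, then
$$E\max_jU_j^+\le t^{-1}\log(1+2|\mathcal F|)\le3V_n/t. \tag{4.6}$$

First take $t:=\eta/(16\sigma^2+8LM)$. Then $|2t\xi_i(Hy)_i|\le1$. The inequality $e^u\le1+u+u^2$, $|u|\le1$, and (3.1) give
$$E_X\exp(\pm2t\,\xi'Hy)\le\exp(4t^2\sigma^2\|y\|_H^2)\le\exp(t\eta\|y\|_H^2/4).$$
By (4.6), $E_X\Psi(\xi)\le CMV_n/\eta$.

Next let $\omega_i$ be independent random signs. Since $\Psi$ is convex and even, symmetrization gives $E_X\Psi(\xi)\le E_X\Psi\big((2\omega_i\xi_i)_i\big)$. Condition on $\xi$. If $\Lambda=0$, the symmetrized maximum vanishes by (4.4). Otherwise take $t:=\eta/(32\Lambda)$. By (4.4),
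$$E_\omega\exp\Big(\pm4t\sum_i\omega_i\xi_i(Hy)_i\Big)\le\exp(8t^2\Lambda\|y\|_H^2)=\exp(t\eta\|y\|_H^2/4).$$
By (4.6), $E_X\Psi(\xi)\le96V_nE_X\Lambda/\eta$.

It remains to treat the vectors $z$. Symmetrization, followed by the replacement of signs by standard normal variables, gives
$$E_X\sup_z|\xi'Hz|\le\sqrt{2\pi}\,E_X\sup_z|g'\Xi Hz| .$$
Given $\xi$, (4.4) and (3.1) show that the increments of $x\mapsto g'\Xi Hx$ have variances no larger than those of $x\mapsto\Lambda^{1/2}g'x$. The Sudakov–Fernique inequality says that the expected suprema of two such centered Gaussian processes are ordered in the same way. Apply it on the set of all $\pm z$ and use (m2) to obtain
$$E_X\sup_z|\xi'Hz|\le\sqrt{2\pi}\,V_nE_X\Lambda^{1/2}\le CV_n\min\{M,\ 1+E_X\Lambda\}.$$
These bounds and (4.5) complete the proof. □

Now define
$$R_n:=\inf_{M\ge1}\Big[V_n\min\{M,\ 1+a_*M^2\log n\}+\min\{nM^{1-p},\ N_nM^{2-p}\}\Big].$$
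The matrices $A$ and $A_0$ have the same diagonal, so Lemma 4.1 and the conditional Markov inequality give the following.

**Corollary 4.1** *Under (e1), (e2), (m1) and (m2), $W(A,\eta)+W(A_0,\eta)=O_P(R_n)$ for each fixed $\eta\in(0,1]$.*

## 5 Asymptotic distribution of the minimized distance

We can now state the main result.

**Theorem 5.1** *Suppose (e1)–(e3) and (m1)–(m3) hold, and that*
$$R_n/s_n\to0\quad\text{in probability}. \tag{5.1}$$

*(a) If $\rho(A)+\rho(A_0)=O_P(s_n)$, then*
$$D_n-\frac{\rho(A)-\rho(A_0)}{\Gamma_n^{1/2}}=\frac{\varepsilon'B\varepsilon}{\Gamma_n^{1/2}}+o_P(1)\longrightarrow_d\mathcal N(0,1).$$
*In particular, $D_n\to_d\mathcal N(0,1)$ under $H_0$.*

*(b) Suppose $\rho(A)/s_n\to\infty$ in probability and $P\{\rho(A_0)\le(1-c)\rho(A)\}\to1$ for some $c\in(0,1)$. Then $D_n\to\infty$ in probability.*

Thus the one-sided and two-sided tests with normal critical values have exact asymptotic size. Because $\mu$ may depend on $n$, this holds along every sequence of null regression functions.

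In the regular setting, $\lambda_n\rho(A)$ is the minimum of the noise-free version of $T_n$. The case $\rho(A)\asymp s_n$ then corresponds to the usual squared distance $1/(nh^{d/2})$ from the model. Moreover $\rho(A_0)\le Ck^{-1}\inf_m\|\mu-m\|^2$, which is $o_P(s_n)$ if the mean squared distance of $\mu$ from $\mathcal M$ is of that order.

The proof uses two lemmas. The first is a central limit theorem for quadratic forms of the type proved by de Jong (1987). We give a short proof under the present moment conditions.

**Lemma 5.1** *If (e1)–(e3) hold and $s_n\to\infty$ in probability, then $\Gamma_n^{-1/2}\varepsilon'B\varepsilon\to_d\mathcal N(0,1)$.*

**Lemma 5.2** *Assume the conditions of Lemma 5.1 and (m1). For any random $\tilde m\in\mathcal M$, put $\hat\Gamma_n:=2\sum_{i\ne j}a_{ij}^2e_i^2(\tilde m)e_j^2(\tilde m)$. Then $\hat\Gamma_n=O_P(s_n^2)$. If $\|\mu-\tilde m\|_{A_0}^2=O_P(s_n)$, then $\hat\Gamma_n/\Gamma_n\to1$ in probability.*

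**Proof of Lemma 5.1.** Choose constants $M=M_n\to\infty$ so slowly that $M^6/s_n\to0$ in probability. Define $\xi$ and $\zeta$ by (4.3). By (e2),
$$\sum_ir_iE_X\zeta_i^2\le M^{2-p}\sum_ir_i\tau_i=o_P(s_n^2). \tag{5.2}$$
Since $B$ has zero diagonal and $\varepsilon'B\varepsilon-\xi'B\xi=\zeta'B(\varepsilon+\xi)$,
$$E_X(\varepsilon'B\varepsilon-\xi'B\xi)^2\le8\sigma^2\sum_ir_iE_X\zeta_i^2=o_P(s_n^2).$$
Put $\tilde\Gamma_n:=E_X(\xi'B\xi)^2$. As $\Gamma_n=E_X(\varepsilon'B\varepsilon)^2$, the triangle inequality and (e3) give
$$\tilde\Gamma_n/\Gamma_n\to1\quad\text{in probability}. \tag{5.3}$$
It therefore suffices to treat $\tilde\Gamma_n^{-1/2}\xi'B\xi$.

Let $F$ be a bounded function with three bounded derivatives. Given the design, replace the $\xi_i$ one at a time by independent centered normal variables with the same variances. The form $x'Bx$ is affine in $x_i$, with slope $2\sum_{j\ne i}a_{ij}x_j$. At each stage the slope is independent of $x_i$ and has third absolute moment at most $CM^3r_i^{3/2}$. By Taylor's formula, the total change in $E_XF(\tilde\Gamma_n^{-1/2}x'Bx)$ is at most
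$$CM^6\tilde\Gamma_n^{-3/2}\sum_ir_i^{3/2}\le CM^6\tilde\Gamma_n^{-3/2}s_n^2=o_P(1).$$

The resulting Gaussian form has zero mean. It is distributed as $\sum_j\ell_j(g_j^2-1)$, where $2\sum\ell_j^2=\tilde\Gamma_n$ and $|\ell_j|\le\sigma^2$. Replacing these summands by normal variables in the same way costs at most
$$C\tilde\Gamma_n^{-3/2}\sum_j|\ell_j|^3\le C\tilde\Gamma_n^{-1/2}=o_P(1).$$
Thus $E_XF(\tilde\Gamma_n^{-1/2}\xi'B\xi)\to EF(g_1)$ in probability, and bounded convergence finishes the proof. □

**Proof of Lemma 5.2.** The first claim follows from $e_i^2(\tilde m)\le2\varepsilon_i^2+8L^2$ and (e1).

For the second, keep $M,\xi,\zeta$ from the preceding proof. Put $\delta:=\mu-\tilde m$ and
$$[x,y]:=\Big(2\sum_{i\ne j}a_{ij}^2x_i^2y_j^2\Big)^{1/2},$$
which is a seminorm of the matrix $xy'$. The residual vector is $\xi+\zeta+\delta$, so
$$\big|\hat\Gamma_n^{1/2}-[\xi,\xi]\big|\le2[\xi,\zeta]+[\zeta,\zeta]+2[\zeta,\delta]+2[\xi,\delta]+[\delta,\delta].$$

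Both $E_X[\xi,\zeta]^2$ and $E_X[\zeta,\zeta]^2$ are at most $2\sigma^2\sum r_iE_X\zeta_i^2$, and $[\zeta,\delta]^2\le8L^2\sum r_i\zeta_i^2$. By (5.2), the first three terms on the right are $o_P(s_n)$. Since $r_i\le a_{ii}$,
$$[\xi,\delta]^2+[\delta,\delta]^2\le8(M^2+L^2)\|\delta\|_{A_0}^2=O_P(M^2s_n)=o_P(s_n^2).$$

Finally, $E_X[\xi,\xi]^2=\tilde\Gamma_n$, and a change in $\xi_i$ alters $[\xi,\xi]^2$ by at most $64M^4r_i$. By the Efron–Stein inequality, the conditional variance of $[\xi,\xi]^2$ is at most $CM^8s_n^2=o_P(s_n^4)$. The claim now follows from (5.3) and (e3). □

**Proof of Theorem 5.1.** Since $R_n\ge1$, (5.1) implies $s_n\to\infty$ in probability. By Corollary 4.1, $W(A,\eta)$ and $W(A_0,\eta)$ are $o_P(s_n)$ for every fixed $\eta$. Write
$$D_n=U_n/\hat\Gamma_n^{1/2},\qquad U_n:=\inf_m\|Y-m\|_A^2-\|Y-\tilde m\|_{A_0}^2. \tag{5.4}$$
Apply (4.2) to $A$ and to $A_0$, and use (m3). For every fixed $\eta$,
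$$\big|U_n-\varepsilon'B\varepsilon-\rho(A)+\rho(A_0)\big|\le\eta\{\rho(A)+\rho(A_0)\}+o_P(s_n). \tag{5.5}$$

In case (a), the left side of (5.5) is $o_P(s_n)$ because $\eta$ is arbitrary. Also (4.1), (4.2) and (m3), with $\eta=1/2$, give
$$\|\mu-\tilde m\|_{A_0}^2\le3\rho(A_0)+4W(A_0,1/2)+o_P(s_n)=O_P(s_n).$$
Lemmas 5.1 and 5.2, together with (e3), now prove (a).

In case (b), take $\eta=c/4$ in (5.5) to get $U_n\ge c\rho(A)/2-O_P(s_n)$. Since $\hat\Gamma_n=O_P(s_n^2)$, this proves (b). □

**Corollary 5.1** *Suppose (r1)–(r3) and (m1)–(m3) hold. The conclusions of Theorem 5.1 hold in each of the following cases.*

*(i) $b<(p-2)/(p-1)$ and $V_n=o(h^{-d/2})$.*

*(ii) $V_n=O(n^v)$ for some $v<v^*(b,p)$.*

**Proof.** Take $M=(n/V_n)^{1/p}$ in the definition of $R_n$. By Lemma 3.1, with probability tending to one, $a_*\le C/k$ and $N_nM^{2-p}\le CV_nM^2/k$. Also $nM^{1-p}=V_nM$. Hence
$$R_n\le C\min\Big\{V_n^{1-1/p}n^{1/p},\ \ V_n+V_n^{1-2/p}n^{2/p}k^{-1}\log n\Big\},\qquad s_n\asymp n^{b/2}.$$

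Let $V_n=O(n^v)$. The first entry of the minimum is $o(n^{b/2})$ if $v<(pb-2)/(2p-2)$. The last term of the second entry is $o(n^{b/2})$ if $v<1-pb/(2p-4)$. This proves (ii). The latter inequality holds at $v=b/2$ exactly when $b<(p-2)/(p-1)$, which proves (i). □

**Corollary 5.2** *Let the design be arbitrary. Suppose (3.2), (e1) and (m1)–(m3) hold, with $\sigma_i^2\ge c$ and $\tau_i\le C$ for some $p>3$. Suppose also that, for some $\gamma_0>0$ and $\gamma<(p-3)/(2p-4)$,*
$$P(J_n\ge n^{\gamma_0},\ V_n\le J_n^\gamma)\to1. \tag{5.6}$$
*Then the conclusions of Theorem 5.1 hold. Condition (5.6) is satisfied if $V_n=O(\log n)$, $h^d\asymp n^{-b}$ with $0<b<2$, and the $X_i$ are i.i.d. with a fixed law having a nonzero absolutely continuous part.*

**Proof.** Take $M=(J_n/V_n)^{1/(p-1)}$. By Lemma 3.2, on the event in (5.6),
$$R_n\le V_nM+CJ_nM^{2-p}\le CJ_n^{\{\gamma(p-2)+1\}/(p-1)},\qquad s_n\ge cJ_n^{1/2}(\log n)^{-d/2}.$$
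The exponent in the first bound is less than $1/2$, so (5.1) holds.

For the last claim, the design law dominates a multiple of Lebesgue measure on some bounded set of positive measure. That set meets $O(h^{-d})$ cells, so at least $ch^{-d}$ cells have probability at least $ch^d$. Each of them receives two or more points with probability at least $c\min(1,k^2)$. Thus $EJ_n\ge c\min(n^b,n^{2-b})$. Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so $\operatorname{Var}J_n\le EJ_n$. Chebyshev's inequality gives (5.6). □

**Remark 5.1** *The statistic of KN.* Under $H_0$ and the other conditions of Theorem 5.1, (4.1) and (4.2) show that any fit $\hat m\in\mathcal M$ with $\|\mu-\hat m\|_{A_0}^2=o_P(s_n)$ satisfies (m3).

Now assume the conditions of Theorem 5.1 of KN, with $\mathcal I$ a rectangle, $\Theta$ compact and their limiting variance $\Gamma$ positive. Read their conditions on the variance function and on $m_\theta$ as including continuity and boundedness on a neighborhood of $\mathcal I$, which is how their proofs use them. Then (r1)–(r3) hold with $p=4$ and $b<1/2$, and $V_n=O(\log n)$. Their Theorem 4.1 gives $\|\mu-m_{\hat\theta_n}\|_{A_0}^2=O_P(N_n/n)$. So Corollary 5.1(i), with $\tilde m=m_{\hat\theta_n}$, contains the studentized form of their theorem.

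Their variance estimator uses another uniformly consistent density estimator, which changes it by a factor $1+o_P(1)$. The factor 2 in (1.1) is needed, although it is missing from $\hat\Gamma_n$ in their manuscript of August 2002.

**Remark 5.2** *A single minimization.* The minimum distance fit can also be used for many unidentified models. Suppose every $\delta=\mu-m$ oscillates by at most $\Delta_n$ on cubes of side $2h$, where $\Delta_n^2N_n=o_P(s_n)$. Put $k_i:=K_h(x-X_i)$. Comparing $\delta_i$ with the $k_i$-weighted mean of $\delta$ gives
$$\sum_ik_i^2\delta_i^2\le2\Big(\sum_ik_i\delta_i\Big)^2+2\Delta_n^2\sum_ik_i^2 .$$
Integration yields $\|\delta\|_{A_0}^2\le2\|\delta\|_A^2+2\Delta_n^2N_n$. Under $H_0$, (4.1) shows that a minimizer $\hat m$ of $T_n$ has $\|\mu-\hat m\|_A^2\le2W(A,1/2)$. Under the other conditions of Theorem 5.1, $\hat m$ therefore satisfies (m3).

## 6 Sharpness of the conditions

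Throughout this section (r1) and (r2) hold, and the errors are i.i.d. and independent of the design. The first theorem concerns case (i) of Corollary 5.1. Note that a class with at most $e^q$ members satisfies (m2) with $V_n=q$.

**Theorem 6.1** *Let the errors be standard normal. Fix $c_0>0$ and put $q:=\lfloor c_0h^{-d/2}\rfloor$.*

*(a) There are classes $\mathcal M$ of at most $e^q$ functions, bounded by 1 and containing $\mu=0$, such that $\liminf P(D_n\le0)>1/2$ for every choice of $\tilde m\in\mathcal M$.*

*(b) There are classes $\mathcal M$ of at most $e^q$ functions, bounded by 1, with the following property. Let $\phi_n$ be any tests with $\limsup_n\sup_{m\in\mathcal M}E_m\phi_n\le\alpha$. Then there are regression functions $\mu_n$, bounded by 1, such that*
$$P\{cs_n\le\rho(A)\le Cs_n\}\to1,\qquad\rho(A_0)=o_P(s_n),\qquad\limsup E_{\mu_n}\phi_n\le\alpha .$$

A statistic with the shifted normal limit of Theorem 5.1(a) would give a test of asymptotic level $\alpha\in(0,1)$ whose power against such $\mu_n$ stays above $\alpha$ in the limit. Part (b) shows that no such statistic exists for these classes.

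The second theorem concerns case (ii) of Corollary 5.1.

**Theorem 6.2** *Let $p>2$, $0\le v\le b/2$ and $v>v^*(b,p)$. Put $q:=\lceil n^v\rceil$ and*
$$\mathcal M:=\{\beta1_S:\ 0\le\beta\le1,\ S\text{ a union of at most }q\text{ products of intervals}\}.$$
*Then (m2) holds with $V_n=O(n^v\log n)$. There is a symmetric error law, not depending on $n$ and with finite $p$-th moment, such that $D_n\to-\infty$ in probability when $\mu=0$. This holds for every choice of $\tilde m\in\mathcal M$.*

Exponents $v>b/2$ are covered by Theorem 6.1(a), so (1.3) is the exact critical exponent. If $2<p<3$ and $2-4/p<b<2/p$, then $v^*<0$. Theorem 6.2 then applies with $q=1$, that is, to a fixed model with $2d+1$ parameters.

In the proofs we work on the event of Lemma 3.1 and use the notation (5.4). The proof of Theorem 6.1(b) combines the usual hypercube of alternatives with the soft covering argument of Wyner (1975). The proof of Theorem 6.2 places indicators on the largest errors, a device used by Han and Wellner (2019) in lower bounds for least squares.

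**Proof of Theorem 6.1.** Choose inner cells $E_1,\dots,E_J$, pairwise more than $4h$ apart, with $J\asymp h^{-d}$. Then $q=o(J)$.

(a) Let $\beta:=c_1k^{-1/2}$, with $c_1$ to be chosen. Let $\mathcal M$ consist of the $2^q$ functions $\beta\sum_{j\in S}1_{E_j}$, $S\subset\{1,\dots,q\}$.

By Lemma 3.1, the vectors $A1_{E_j}$ have disjoint supports and squared norms at least $ck$. Given the design, the $Z_j:=\varepsilon'A1_{E_j}$ are therefore independent centered normal variables with variances at least $ck$. Let $m^*$ correspond to $S=\{j\le q:Z_j>0\}$. We have $\|m^*\|_A^2\le C\beta^2kq$. By the law of large numbers, with probability tending to one,
$$\|\varepsilon\|_A^2-\|\varepsilon-m^*\|_A^2=2\beta\sum_{j\le q}Z_j^+-\|m^*\|_A^2\ge(cc_1-Cc_1^2)q .$$
Fix $c_1$ so small that the right side equals $2c_2q$ with $c_2>0$.

For the diagonal part,
$$\sup_m\Big|\|\varepsilon-m\|_{A_0}^2-\|\varepsilon\|_{A_0}^2\Big|\le\frac Ck\sum_{i:\,X_i\in E_1\cup\dots\cup E_q}(2\beta|\varepsilon_i|+\beta^2)=O_P(\beta q)=o_P(q).$$
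Hence $U_n\le\varepsilon'B\varepsilon-c_2q$ with probability tending to one. Since $\Gamma_n^{1/2}\le Cq$, the claim follows from Lemma 5.1.

(b) Now let $\beta^2:=q/(4n)$. For $\omega\in\{-1,1\}^J$ put $\mu_\omega:=\beta\sum_j\omega_j1_{E_j}$. Let $\mathcal L_\omega$ be the likelihood ratio of the sample under $\mu_\omega$ with respect to $\mu=0$, and let $\bar{\mathcal L}$ be its average over all $\omega$. Then $E_0\mathcal L_\omega^2\le e^{n\beta^2}=e^{q/4}$.

Draw $Q:=\lfloor e^q\rfloor$ sign vectors $\omega^1,\dots,\omega^Q$ independently and uniformly. Averaged over this draw,
$$E_0\Big(Q^{-1}\sum_l\mathcal L_{\omega^l}-\bar{\mathcal L}\Big)^2\le e^{q/4}/Q\to0 .$$
Fix a draw for which this inequality holds, and let $\mathcal M:=\{\mu_{\omega^l}:l\le Q\}$. The average of $E_{\mu_\omega}\phi_n$ over all $\omega$ is then at most $\alpha+o(1)$.

Call $\omega$ remote if it differs from every $\omega^l$ in at least $J/4$ places. By Hoeffding's inequality, the proportion of $\omega$ that are not remote is at most $e^{q-J/8}\to0$. So some remote $\omega$ has $E_{\mu_\omega}\phi_n\le\alpha+o(1)$. Let $\mu_n:=\mu_\omega$.

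By Lemma 3.1 and (3.1), every $m\in\mathcal M$ satisfies
$$c\beta^2kJ\le\|\mu_n-m\|_A^2\le4n\beta^2,\qquad\|\mu_n-m\|_{A_0}^2\le Cn\beta^2/k .$$
Since $kJ\asymp n$, $n\beta^2\asymp s_n$ and $k\to\infty$, this completes the proof. □

**Proof of Theorem 6.2.** The sets $S$ pick out at most $(n+1)^{2dq}$ subsets of the design. Rounding $\beta$ to a multiple of $1/n$ and applying Remark 2.1 gives $V_n=O(q\log n)$.

The conditions on $v$ imply $v>(pb-2)/(2p-2)$ and $v>1-pb/(2p-4)$. We can therefore choose $p'>p$ so close to $p$ that
$$v+\frac{1-v}{p'}>\frac b2,\qquad v+\frac{2(1-v)}{p'}-(1-b)>\frac b2, \tag{6.1}$$
$$(1-v)\Big(\frac1p-\frac1{p'}\Big)<\min\Big\{1-b,\ \frac{1-v}{p'}\Big\}. \tag{6.2}$$
Let $\varepsilon$ be symmetric with $P(|\varepsilon|>x)=x^{-p'}$ for $x\ge1$. With a small constant $c_1$, put
$$t:=\Big(\frac n{q\log n}\Big)^{1/p'},\qquad\beta:=\min\Big(1,\frac{c_1t}k\Big),\qquad G_n:=\beta tq\asymp q\min\Big(t,\frac{t^2}k\Big).$$
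By (6.1), $G_n/n^{b/2}\to\infty$.

Let $\mathcal O:=\{i:\varepsilon_i>t\}$. At least $cn$ design points lie in inner cells, and $P(\varepsilon>t)=q\log n/(2n)$. With probability tending to one, $\mathcal O$ therefore contains at least $q$ indices of such points. Take the first $q$ of them, and let $S$ be the union of their cells. Put $m^*:=\beta1_S$ and $u:=Am^*$.

The vector $u$ is nonnegative, and by Lemma 3.1(b), $u_i\ge c\beta$ at the $q$ chosen indices. Moreover,
$$\sum_iu_i\le\sum_im^*(X_i)\le C\beta kq,\qquad\|u\|^2\le\|m^*\|_A^2\le C\beta^2kq\le Cc_1G_n .$$

Condition on the design and on $\mathcal O$, which fixes $u$. The errors in $\mathcal O$ exceed $t$. The others are independent, with bounded variance and mean at least $-Ct^{1-p'}$. By Chebyshev's inequality,
$$\varepsilon'u\ge cG_n-Ct^{-p'}k\,G_n-O_P(G_n^{1/2}).$$
Here $t^{-p'}k=qh^d\log n\to0$. So if $c_1$ is small enough, then with probability tending to one,
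$$\|\varepsilon\|_A^2-\inf_m\|\varepsilon-m\|_A^2\ge2\varepsilon'u-\|m^*\|_A^2\ge cG_n. \tag{6.3}$$

It remains to show that the centering cannot compensate for this. Apply Lemma 4.1 to $H=A_0/a_*$, with $M=(n/q)^{1/p}$ and the first entry of each minimum. This gives
$$\|\varepsilon\|_{A_0}^2-\inf_m\|\varepsilon-m\|_{A_0}^2\le a_*W(A_0/a_*,1)=O_P\big(k^{-1}q(n/q)^{1/p}\log n\big).$$
The ratio of this rate to $G_n$ is of order $(n/q)^{1/p}\log n/\{t\min(k,t)\}$, which tends to zero by (6.2).

Together with (6.3), this shows that $U_n\le\varepsilon'B\varepsilon-cG_n+o_P(G_n)$. Both $\varepsilon'B\varepsilon$ and $\hat\Gamma_n^{1/2}$ are $O_P(n^{b/2})$, the latter by Lemma 5.2. Hence $D_n\to-\infty$ in probability. □

**Remark 6.1** *Scope.* The thresholds refer to the worst class of a given complexity, and a particular class may behave better. Theorem 6.1(b) concerns all tests, whereas Theorem 6.2 concerns $D_n$ and does not exclude a different statistic that does better under heavy tails. For $b\ge(p-2)/(p-1)$ we have determined the critical exponent, but not the behavior at $v=v^*$ itself.
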